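\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\boldsymbol A}
\newcommand{\F}{\boldsymbol\Phi}
\newcommand{\x}{\boldsymbol x}
\newcommand{\y}{\boldsymbol y}
\newcommand{\z}{\boldsymbol z}
\newcommand{\e}{\boldsymbol e}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\optx}{\boldsymbol x^{\star}}
\newcommand{\xB}{\boldsymbol x^{\boldsymbol B}}
\newcommand{\I}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator*{\argmin}{arg\,min}

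\title{Two Elementary Inequalities Give the Error Bounds for Bagging in Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging in sparse regression averages $K$ solutions of $\ell_1$ minimization, each computed from $L$ of the $m$ measurements, drawn with replacement. Liu, Chin and Tran bounded its error by combining Cand\`es' recovery theorem with Hoeffding's inequality. We give a short, self-contained proof that needs neither. Recovery follows from one inner product inequality, evaluated at two vectors. Concentration follows from Markov's inequality and the bound $\exp(t)\le 1+2t$ on $[0,1]$.

The proof also gives more. The threshold on the restricted isometry constant rises from $\sqrt2-1$ to $1/\sqrt2$. For noise $\z$ and deviation $\tau$, the failure probability is at most $\exp(-2K\tau^2/\|\z\|_\infty^2)$, independently of $L$ and of the signal.
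\end{abstract}

\section{Introduction}
\label{sec:intro}

In Compressed Sensing one observes $\y=\A\optx+\z$, with a known matrix $\A\in\R^{m\times n}$ and unknown noise $\z$, and seeks the nearly $s$-sparse signal $\optx$. The usual estimator minimizes the $\ell_1$ norm, either under a constraint on the residual or, as in the Lasso~\cite{lasso}, together with a least squares term.

The accuracy of this estimator is controlled by the restricted isometry constant $\delta_{2s}$. Cand\`es~\cite{candes} proved a noisy recovery bound for $\delta_{2s}<\sqrt2-1$ by cutting the error into sorted blocks of length $s$. A shorter block argument, common in textbooks, reaches only $\delta_{2s}<1/3$; see \cite[Thm.~6.9]{fr} and \cite[Sec.~15.3]{bss}. Cai and Zhang~\cite{cz} and Xu and Xu~\cite{xx} replaced the blocks by a convex combination of sparse vectors, constructed by induction. In this way Cai and Zhang reached $\delta_{2s}<1/\sqrt2$, which is optimal~\cite{dg}.

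Bagging, due to Breiman~\cite{bagging}, averages an estimator over bootstrap samples. Liu, Chin and Tran applied it to $\ell_1$ minimization. Their main result is an error bound for general signals \cite[Thm.~6]{lct}, which contains their bound for sparse signals \cite[Thm.~5]{lct}. The only earlier proof we know is theirs, sketched in~\cite{lct} with details deferred to~\cite{jobs}. It quotes Cand\`es' theorem, applies Hoeffding's inequality~\cite{hoeffding} to the $K$ squared errors, and passes to the average by Jensen's inequality. Signals that are not sparse require further treatment.

Throughout, \textbf{$L$ is the size of a bootstrap sample and $K$ is the number of estimates}.
{\it (i)} We prove the recovery bound directly, with no block decomposition, convex decomposition or induction.
{\it (ii)} This bound gains a factor $\sqrt2$ over Cand\`es' noise constant. The gain lets us replace Hoeffding's inequality by a crude estimate that needs neither Hoeffding's lemma nor the optimization of a parameter.
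{\it (iii)} The triangle inequality then gives both theorems of~\cite{lct} at once, in a stronger form.

The entire proof consists of Lemmas~\ref{lem:rec} and~\ref{lem:tail} and the deduction in Section~\ref{sec:main}. No cited result is used in it.

\section{The Method: Bagging in Sparse Regression}
\label{sec:method}

The data $\A,\optx,\z$ are deterministic. Draw $KL$ indices independently and uniformly from $\{1,\dots,m\}$, and group them into multisets $\I_1,\dots,\I_K$ of size $L$. As in~\cite{lct}, $(\cdot)[\I]$ selects the rows listed in $\I$, with repetitions. Put $\epsilon_j=\|\z[\I_j]\|_2$, and let $\xB_j$ be any solution of
\begin{equation}
\label{eq:bp}
\min_{\x}\|\x\|_1\quad\text{s.t.}\quad\|\y[\I_j]-\A[\I_j]\x\|_2\le\epsilon_j .
\end{equation}
The bagged estimate is
\begin{equation*}
\xB=\frac1K\sum_{j=1}^K\xB_j .
\end{equation*}

The proof in~\cite{lct} analyzes the constrained program~\eqref{eq:bp}, whereas the algorithm there is described and run with the Lasso,
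\begin{equation}
\label{eq:lasso}
\xB_j\in\argmin_{\x}\ \lambda\|\x\|_1+\tfrac12\|\y[\I_j]-\A[\I_j]\x\|_2^2 .
\end{equation}
We work with~\eqref{eq:bp}, and obtain the same bounds for~\eqref{eq:lasso} with an explicit range of $\lambda$ in Section~\ref{sec:param}. They cannot hold for every $\lambda$ (Section~\ref{sec:examples}).

\section{Preliminaries}
\label{sec:prelim}

We recall the Restricted Isometry Property and prove the two lemmas. Fix $1\le s\le n$. For $\bv\in\R^n$, the vector $\bv_S$ agrees with $\bv$ on $S$ and vanishes elsewhere. ``Largest'' always refers to absolute value. Let $S_0$ index $s$ largest entries of $\optx$, so that $\e=\optx-\optx_{S_0}$ is the error of a best $s$-sparse approximation.

\subsection{Restricted Isometry Property (RIP)}

\begin{definition}[RIP]
The constant $\delta_{2s}(\F)$ of a matrix $\F$ is the least $\delta\ge0$ such that
\begin{equation*}
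\bigl|\,\|\F\bv\|_2^2-\|\bv\|_2^2\,\bigr|\le\delta\|\bv\|_2^2
\end{equation*}
for all $2s$-sparse $\bv$.
\end{definition}

We do not require normalized columns. If $\delta_{2s}(\F)\le\delta$ and $|U|\le2s$, the principal submatrix of $\boldsymbol I-\F^{\top}\F$ on $U$ is symmetric with eigenvalues in $[-\delta,\delta]$. Hence, for $\bv$ supported in $U$,
\begin{equation}
\label{eq:op}
\|(\bv-\F^{\top}\F\bv)_U\|_2\le\delta\|\bv\|_2 .
\end{equation}

\subsection{Noisy Recovery Bound from One Inner Product Inequality}

The main theorem uses the next lemma with $d=0$. The parameter $d$ serves only for the Lasso.

\begin{lemma}[Noisy recovery]
\label{lem:rec}
Let $\delta_{2s}(\F)\le\delta<1/\sqrt2$, $\bh\in\R^n$ and $d,\beta\ge0$. Suppose that $\|\optx+\bh\|_1\le\|\optx\|_1+d$, and that $\langle\F\bv,\F\bh\rangle\le\beta\|\bv\|_2$ for all $s$-sparse $\bv$. Then
\begin{equation*}
\|\bh\|_2\le\frac{s^{-1/2}(2\|\e\|_1+d)+\sqrt2\,\beta}{1-\sqrt2\,\delta}.
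\end{equation*}
\end{lemma}

\begin{proof}
Let $S$ index $s$ largest entries of $\bh$, and put
\begin{equation*}
a=\|\bh_S\|_2,\quad \rho=\frac{2\|\e\|_1+d}{\sqrt s},\quad R=\sqrt2\,a+\rho .
\end{equation*}
The triangle inequality on $S_0$ and on $S_0^c$ gives
\begin{equation*}
\|\optx+\bh\|_1\ge\|\optx\|_1-2\|\e\|_1+\|\bh_{S_0^c}\|_1-\|\bh_{S_0}\|_1 .
\end{equation*}
Replacing $S_0$ by $S$ in the last two terms can only lower the right side, so $\|\bh_{S^c}\|_1\le\|\bh_S\|_1+\sqrt s\rho$. With $\alpha=(a+\rho)/\sqrt s$ we thus have $\|\bh_{S^c}\|_1\le s\alpha$. The choice of $S$ also gives $\|\bh_{S^c}\|_\infty\le\alpha$.

Given $\bw\in\R^n$, let $T$ index $s$ largest entries of $\bw$ outside $S$, and let $\theta=\min_{i\in T}|w_i|$. (If $|S^c|<s$, take $T=S^c$ and $\theta=0$.) Then
\begin{align*}
\sum_{i\notin S}|w_ih_i|
&\le\sum_{i\in T}(|w_i|-\theta)|h_i|+\theta\|\bh_{S^c}\|_1\\
&\le\alpha\|\bw_T\|_1\le(a+\rho)\|\bw_T\|_2 .
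\end{align*}
Adding the coordinates in $S$ and using Cauchy--Schwarz,
\begin{equation}
\label{eq:key}
\begin{split}
\langle\bw,\bh\rangle&\le a\|\bw_S\|_2+(a+\rho)\|\bw_T\|_2\\
&\le R\,\|\bw_{S\cup T}\|_2 .
\end{split}
\end{equation}

Taking $\bw=\bh$ in~\eqref{eq:key} gives $\|\bh\|_2\le R$. Now take $\bw=\bh_S-\F^{\top}\F\bh_S$, for which $\|\bw_{S\cup T}\|_2\le\delta a$ by~\eqref{eq:op}. This gives
\begin{equation*}
a^2=\langle\F\bh_S,\F\bh\rangle+\langle\bw,\bh\rangle\le\beta a+\delta aR .
\end{equation*}
Hence $a\le\beta+\delta R$, and so $R\le\rho+\sqrt2\,\beta+\sqrt2\,\delta R$. Solving for $R$ finishes the proof.
\end{proof}

The threshold $1/\sqrt2$, and the noise constant that the lemma yields for~\eqref{eq:bp}, are those of Cai and Zhang \cite[Thm.~2.1]{cz}. Our contribution is the short argument, which we have not found in the literature, although its ingredients are familiar. The first paragraph is the usual cone inequality~\cite{candes}, and testing against $\F\bh_S$ is done in~\cite{fr,xx}. The estimate with $\theta$ is the standard ``bathtub'' argument, and is the dual form of the sparse decomposition in~\cite{cz,xx}. Duality with the norm of the largest entries appears in an argument of Rudelson reproduced in~\cite{cosamp}. Inequality~\eqref{eq:op} is a basic tool for thresholding algorithms \cite[Lem.~6.16]{fr}. The saving comes from choosing $T$ according to $\bw$ rather than $\bh$, so that one use of~\eqref{eq:op} handles the coordinates in $S$ and outside $S$ together.

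\subsection{Tail Bound for the Resampled Noise}

For $\tau>0$ put
\begin{equation*}
\mu=\sqrt{L/m}\,\|\z\|_2,\qquad\eta=\sqrt{2(\mu^2+\tau^2)},
\end{equation*}
and let $\cE$ be the event $\frac1K\sum_j\epsilon_j^2\le\eta^2$. If $\z=\boldsymbol0$, then $\cE$ is certain and all failure probabilities below may be replaced by $0$. We therefore assume $\z\ne\boldsymbol0$. The next proof is Chernoff's method~\cite{chernoff} with the parameter fixed at $1$.

\begin{lemma}[Tail bound]
\label{lem:tail}
$\Prob(\cE^c)\le\exp(-2K\tau^2/\|\z\|_\infty^2)$.
\end{lemma}

\begin{proof}
The variable $Q=\sum_j\epsilon_j^2/\|\z\|_\infty^2$ is a sum of $KL$ independent terms $Y\in[0,1]$, and $\E Q=K\mu^2/\|\z\|_\infty^2$. Each term satisfies
\begin{equation*}
\E\exp(Y)\le1+2\E Y\le\exp(2\E Y),
\end{equation*}
so $\E\exp(Q-2\E Q)\le1$. Since $\cE^c$ is the event $Q-2\E Q>2K\tau^2/\|\z\|_\infty^2$, Markov's inequality gives the claim.
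\end{proof}

\section{Theoretical Results for Bagging with Sampling Ratio $L/m$ and $K$ Estimates}

\subsection{Noisy Recovery for Bagging}
\label{sec:main}

The hypothesis of~\cite{lct} is
\begin{equation}
\label{eq:H}
\delta_{2s}(\A[\I_j])\le\delta\quad\text{for }j=1,\dots,K, \tag{H}
\end{equation}
and the constants there are those of Cand\`es:
\begin{equation*}
\cC_0=\frac{2(1+(\sqrt2-1)\delta)}{1-(1+\sqrt2)\delta},\qquad
\cC_1=\frac{4\sqrt{1+\delta}}{1-(1+\sqrt2)\delta}.
\end{equation*}
Since \eqref{eq:H} concerns the random samples, we bound the probability that \eqref{eq:H} holds and the error estimate fails. If \eqref{eq:H} is granted for all samples, as in the proof in~\cite{lct}, the next two statements are exactly those of~\cite{lct}. The probabilities are not conditional on \eqref{eq:H}; that version is false (Section~\ref{sec:examples}).

\begin{theorem}[Bagging: sparse signals~\cite{lct}]
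\label{th:sparse}
Let $\optx$ be $s$-sparse, $0\le\delta<\sqrt2-1$ and $\tau>0$. With probability at least $1-\exp\bigl(-2K\tau^4/(L^2\|\z\|_\infty^4)\bigr)$, condition \eqref{eq:H} implies
\begin{equation*}
\|\xB-\optx\|_2\le\cC_1\bigl(\sqrt{L/m}\,\|\z\|_2+\tau\bigr).
\end{equation*}
\end{theorem}

The main theorem removes the sparsity assumption.

\begin{theorem}[Bagging: general signals~\cite{lct}]
\label{th:general}
Let $\optx\in\R^n$, $0\le\delta<\sqrt2-1$, $\tau>0$ and
\begin{equation*}
b'=\bigl(\cC_0s^{-1/2}\|\e\|_1+\cC_1\sqrt L\,\|\z\|_\infty\bigr)^2 .
\end{equation*}
With probability at least $1-\exp\bigl(-2K\cC_1^4\tau^4/(b')^2\bigr)$, condition \eqref{eq:H} implies
\begin{equation*}
\|\xB-\optx\|_2\le\cC_0\frac{\|\e\|_1}{\sqrt s}+\cC_1\bigl(\sqrt{L/m}\,\|\z\|_2+\tau\bigr).
\end{equation*}
\end{theorem}

The proof passes through a stronger statement.

\begin{theorem}[Bagging: sharper bound]
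\label{th:sharp}
Let $\optx\in\R^n$, $0\le\delta<1/\sqrt2$ and $\tau>0$. With probability at least $1-\exp(-2K\tau^2/\|\z\|_\infty^2)$, condition \eqref{eq:H} implies
\begin{equation}
\label{eq:sharp}
\|\xB-\optx\|_2\le\frac{2s^{-1/2}\|\e\|_1+4\sqrt{1+\delta}\sqrt{\mu^2+\tau^2}}{1-\sqrt2\,\delta}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{th:sparse}--\ref{th:sharp}]
Suppose that $\cE$ and \eqref{eq:H} hold. Fix $j$, and put $\F=\A[\I_j]$ and $\bh=\xB_j-\optx$. Since $\optx$ is feasible for~\eqref{eq:bp}, we have $\|\optx+\bh\|_1\le\|\optx\|_1$ and $\|\F\bh\|_2\le2\epsilon_j$. So Lemma~\ref{lem:rec} applies with $d=0$ and $\beta=2\sqrt{1+\delta}\,\epsilon_j$, and gives
\begin{equation*}
\|\xB_j-\optx\|_2\le\frac{2s^{-1/2}\|\e\|_1+2\sqrt{2(1+\delta)}\,\epsilon_j}{1-\sqrt2\,\delta}.
\end{equation*}
On $\cE$, Cauchy--Schwarz gives $\frac1K\sum_j\epsilon_j\le\eta$. Averaging over $j$ and using the triangle inequality yields~\eqref{eq:sharp}. With Lemma~\ref{lem:tail}, this proves Theorem~\ref{th:sharp}.

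It remains to compare constants when $\delta<\sqrt2-1$. The error bound of Theorem~\ref{th:general} follows from~\eqref{eq:sharp}, because $\sqrt{\mu^2+\tau^2}\le\mu+\tau$ and
\begin{equation*}
\frac2{1-\sqrt2\,\delta}\le\cC_0,\qquad\frac{4\sqrt{1+\delta}}{1-\sqrt2\,\delta}\le\cC_1 .
\end{equation*}
For the probability, put $q=\tau^2/(L\|\z\|_\infty^2)$. If $q\ge1$, then every $\epsilon_j\le\tau$, and $\cE$ is certain. If $q<1$, then $b'\ge\cC_1^2L\|\z\|_\infty^2$ gives
\begin{equation*}
\tau^2/\|\z\|_\infty^2=Lq\ge q^2\ge\cC_1^4\tau^4/(b')^2,
\end{equation*}
and Lemma~\ref{lem:tail} suffices. This proves Theorem~\ref{th:general}, and Theorem~\ref{th:sparse} is its case $\e=\boldsymbol0$.
\end{proof}

The event $\cE$ does not involve $\A$, $\optx$, $s$ or $\delta$. The bounds therefore hold for all of these simultaneously, and for every choice of minimizers. In particular, $\delta$ in~\eqref{eq:sharp} may depend on the samples drawn.

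\subsection{Parameter Selection}
\label{sec:param}

To reach failure probability $p$, Theorem~\ref{th:sharp} needs $\tau=\|\z\|_\infty(\ln(1/p)/(2K))^{1/2}$. Theorem~\ref{th:sparse} needs $\tau=\sqrt L\,\|\z\|_\infty(\ln(1/p)/(2K))^{1/4}$. The deviation thus decays like $K^{-1/2}$ instead of $K^{-1/4}$, and does not grow with $L$.

The same two lemmas show how to choose $\lambda$, with one value serving all $K$ samples. For sharp RIP thresholds for a single penalized program, see~\cite{ryzhang} and the work cited there.

\begin{corollary}[Bagged Lasso]
Theorems~\ref{th:sparse}--\ref{th:sharp} also hold for the estimates~\eqref{eq:lasso}, provided that $\eta/4\le\lambda\sqrt s\le3\eta/4$.
\end{corollary}

\begin{proof}
Assume $\cE$ and \eqref{eq:H}, define $\F$ and $\bh$ as before, and let $\br=\z[\I_j]-\F\bh$ be the residual. By optimality, $\F^{\top}\br/\lambda$ is a subgradient of $\|\cdot\|_1$ at $\xB_j$. Hence $\|\F^{\top}\br\|_\infty\le\lambda$ and
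\begin{align*}
\lambda(\|\xB_j\|_1-\|\optx\|_1)&\le\langle\br,\F\bh\rangle\\
&\le\epsilon_j\|\br\|_2-\|\br\|_2^2\le\epsilon_j^2/4 .
\end{align*}
Also $\langle\F\bv,\F\bh\rangle=\langle\F\bv,\z[\I_j]\rangle-\langle\bv,\F^{\top}\br\rangle$. So Lemma~\ref{lem:rec} applies with $d=\epsilon_j^2/(4\lambda)$ and $\beta=\sqrt{1+\delta}\,\epsilon_j+\lambda\sqrt s$. Put $t=\lambda\sqrt s/\eta$ and average over $j$:
\begin{multline*}
(1-\sqrt2\,\delta)\|\xB-\optx\|_2\le2s^{-1/2}\|\e\|_1\\
+\Bigl(\sqrt{2(1+\delta)}+\frac1{4t}+\sqrt2\,t\Bigr)\eta .
\end{multline*}
For $t\in[1/4,3/4]$ we have $4t(1-t)\ge3/4>1/\sqrt2$, so $1/(4t)+\sqrt2\,t\le\sqrt2$. This gives~\eqref{eq:sharp}, and the rest of the proof is unchanged.
\end{proof}

\section{Examples}
\label{sec:examples}

Two examples explain our reading of the statements in~\cite{lct}. Take $n=L=2$, $s=K=1$ and $m=200$. Let the first two rows of $\A$ form the identity matrix and the other rows vanish, and let $\z=(-1,0,\dots,0)^{\top}$. Then $\mu=0.1$. For $\delta=0$ we have $\cC_1=4$, and \eqref{eq:H} holds exactly when $\I_1=\{1,2\}$. This has probability $5\cdot10^{-5}$.

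{\it One cannot condition on \eqref{eq:H}.} Let $\optx=(1,0)^{\top}$ and $\tau=0.1$. Then $\y=\boldsymbol0$, so both~\eqref{eq:bp} and~\eqref{eq:lasso} return $\boldsymbol0$. The error is $1$, which exceeds $\cC_1(\mu+\tau)=0.8$. Given \eqref{eq:H}, the error bound of Theorem~\ref{th:sparse} therefore has probability zero.

{\it One cannot allow every $\lambda$.} Let $\optx=(20,0)^{\top}$, $\tau=3$ and $\lambda=20$. Whenever \eqref{eq:H} holds, the Lasso returns $\boldsymbol0$, and the error $20$ exceeds $\cC_1(\mu+\tau)=12.4$. Theorem~\ref{th:sparse} would permit this with probability at most $\exp(-40.5)$, which is less than $5\cdot10^{-5}$.

\section{Conclusion}

The error bounds of Liu, Chin and Tran follow from the inner product inequality~\eqref{eq:key} and one application of Markov's inequality. Sparse and general signals are treated together, and neither Cand\`es' theorem nor Hoeffding's inequality is needed. The same argument extends the bounds to $\delta_{2s}<1/\sqrt2$, removes $L$ and the approximation error from the failure probability, and covers the suitably tuned Lasso.

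\end{document}
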